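# Estimating Counterfactual Distribution Functions with Many Covariates: Debiased Distribution Balancing and the Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many covariates can be adjusted for when a counterfactual distribution function is to be estimated at the parametric rate and only overlap is assumed of the propensity score. We work in an index model with bounded outcomes. The conditional mean is linear in $p\le n^{1-\delta}$ covariates of bounded leverage, and its density is bounded above and below on an interval. The conditional distribution depends on this mean through an unknown link with $s\ge2$ derivatives. First, we construct positive balancing weights whose uniform error is $n^{-1/2}+(p/n)^{(s+1)/2}$, up to a factor $n^{\varepsilon}$ in the second term. Second, we prove that no estimator has a better exponent. The threshold for $\sqrt n$-consistency is therefore $p=n^{s/(s+1)}$, well beyond the usual barrier $\sqrt n$. The optimal weights involve a search that is not known to take polynomial time. A version based on linear programming has exponent $s/2$ in place of $(s+1)/2$. We also justify Bootstrap confidence bands on a grid of outcome values, and apply the results to quantile treatment effects and tests of stochastic dominance.

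**Keywords:** Counterfactual distribution function; Covariate balance; Index model; Many covariates; Minimax rate.

## 1 Introduction

Many policy questions concern the whole distribution of an outcome under a treatment. Under unconfoundedness this distribution is identified by adjusting for covariates, and researchers often include many covariates, interactions and group effects to make that assumption credible. How many can they afford? For the mean, the answer is simple when the outcome regression is linear. Least squares is unbiased, so the $\sqrt n$ rate survives with nearly as many covariates as observations, whatever the propensity score. A conditional distribution function is nonlinear in the covariates even then, and this argument is lost.

The standard estimators either weight by an estimated inverse propensity score (Firpo, 2007; Donald and Hsu, 2014) or average an estimated conditional distribution (Rothe, 2010; Chernozhukov et al., 2013). Their theory keeps the dimension $p$ fixed. Orthogonal scores (Belloni et al., 2017) allow $p$ to grow. They need a propensity model, however, and the product of two estimation errors must be $o(n^{-1/2})$. With $p$ unrestricted coefficients in each model, this means $p=o(\sqrt n)$. The same barrier arises for residual empirical processes (Mammen, 1996) and two-step estimators (Cattaneo et al., 2019).

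Cai, Fang, Lin and Wu (2024) proposed to avoid the propensity score by balancing estimated conditional distribution functions. Their simulations suggest that the result is insensitive to the first-step estimate. Their theory takes $p$ fixed and assumes that a transform of the inverse propensity score is close to the span of the balance functions. For larger $p$ they suggest the index model of Hall and Yao (2005), and they leave growing $p$ open (their Section 2.5 and Remark 3). Two questions remain: how inaccurate can the first step be, and what limit applies to every method?

This paper answers both in an index model with a linear conditional mean and a link of smoothness $s\ge2$. The covariates have bounded leverage, the outcomes are bounded, and the index has a density bounded above and below on an interval (Assumptions 1–4). For $p=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, the minimax error in the uniform norm is
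$$
n^{-\min\{1/2,\ (1-\gamma)(s+1)/2\}+o(1)}. \tag{1}
$$
The exact rate $n^{-1/2}$ is attained when $\gamma<s/(s+1)$ and is impossible when $\gamma>s/(s+1)$. A twice differentiable link thus allows almost $n^{2/3}$ covariates. With a smooth enough link, the first step may converge at an arbitrarily slow polynomial rate. No propensity model is used.

The exponent has a simple explanation. The index can be estimated only to accuracy $r=\sqrt{p/n}$. Features of the link that are coarser than $r$ can nevertheless be balanced almost exactly, once the balance functions are corrected for first-step noise. Finer features cannot be located, and their amplitude is $r^s$. Overlap lets us balance them to accuracy about $r$ along all candidate indices at once. What remains is $r^{s+1}$, and our lower bound shows that it cannot be removed.

Several earlier results are related to ours. For $s$-smooth functionals of a Gaussian mean, Koltchinskii and Zhilova (2021) found the rate $n^{-1/2}+(p/n)^{s/2}$. In our problem the link is unknown, and yet the exponent gains one derivative. Lin et al. (2024) reach $p$ of order $n^{2/3}$ for smooth parametric Z-estimators by jackknifing. In fixed dimension, Zhang et al. (2026) give higher-order estimators of quantile effects over Hölder classes, and Jin (2026) justifies distributional inference after matching when $p\le3$. To our knowledge, neither bound in (1) was known.

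Our construction combines existing devices. Balancing a fitted model is the model calibration of Wu and Sitter (2001), and our index is a prognostic score in the sense of Hansen (2008). The initial weights are minimax weights as in Kallus (2020) and Hirshberg and Wager (2021). The bias correction is the sample-split Taylor expansion of Koltchinskii and Li (2023), and the final adjustment is calibration with an instrument vector (Estevao and Särndal, 2000). The lower bound uses the compensating shift of Robins et al. (2009). The new steps are to join these devices at the resolution of the first step, and to hide a confounding oscillation inside the uncertainty about the index.

Section 2 presents the estimator, the two bounds and the Bootstrap. Section 3 treats quantile effects and stochastic dominance, and Section 4 concludes. All proofs are in the Appendix.

## 2 Estimation of Counterfactual Distributions

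We observe $n$ i.i.d. copies of $(Y,D,X)$, where $D\in\{0,1\}$, $X\in\mathbb R^p$ and $Y=Y(D)$. Let $F_d(y)$ and $F_d(y\mid x)$ be the marginal and conditional distribution functions of $Y(d)$. The constants $\eta\in(0,1/4]$, $K$ and $s\ge2$ are fixed, while $p$ may grow with $n$.

**Assumption 1** (Strong ignorability). *$\{Y(0),Y(1)\}\perp D\mid X$, and $\pi(x)=\mathbb P(D=1\mid X=x)$ lies in $[\eta,1-\eta]$.*

**Assumption 2** (Index model). *For $d=0,1$, there are $\theta_d\in\mathbb R^p$ and a function $G_d$ such that*
$$
\mathbb E[Y(d)\mid X]=\theta_d^TX,\qquad F_d(y\mid X)=G_d(y,\theta_d^TX).
$$

This covers the linear model with an unknown error law. It also allows the variance and shape of the error to depend on the mean. The vector $X$ may contain a large dictionary of transformations of the raw covariates.

### 2.1 Debiased Distribution Balancing

Suppose $p\le n^{1-\delta}$ for some $\delta\in(0,1)$, fix $\varepsilon\in(0,1)$, and put
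$$
r=\sqrt{p/n},\qquad \kappa=\frac{\min(\varepsilon,\delta,1/4)}{2s^2},\qquad m=\lceil2/\kappa\rceil,\qquad h_0=n^\kappa\max(r,n^{-1/4}).
$$
Split the sample into $m+2$ folds of size $N=\lfloor n/(m+2)\rfloor$. Folds $0,\dots,m$ are pilot folds. The units of the remaining *main* fold are labeled $i=1,\dots,N$.

Fix $d$, and write $A_i=1(D_i=d)$ and $T_i=\theta_d^TX_i$. For any weights, the error of the weighted empirical distribution function is $B_1+B_2+B_3$, where
$$
\begin{aligned}
B_1(y)&=\frac1N\sum_i(A_iw_i-1)\,G_d(y,T_i),\qquad B_2(y)=\frac1N\sum_iF_d(y\mid X_i)-F_d(y),\\
B_3(y)&=\frac1N\sum_iA_iw_i\{1(Y_i\le y)-F_d(y\mid X_i)\}.
\end{aligned}\tag{2}
$$
This is the decomposition used by Cai et al. (2024). The difficulty is to control $B_1$ without knowing $T_i$. We proceed in three steps.

**Step 1.** Let $\widehat\theta_j$ be the least squares coefficient of $Y$ on $X$ among the units of fold $j$ with $D=d$. Put $\widehat T_i=\widehat\theta_0^TX_i$. For a smooth function $f$, estimate $f(T_i)$ by
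$$
U_i(f)=\sum_{k=0}^m\frac{f^{(k)}(\widehat T_i)}{k!}\prod_{j=1}^kX_i^T(\widehat\theta_j-\widehat\theta_0). \tag{3}
$$
Averaged over the outcomes of folds $1,\dots,m$, this is the Taylor polynomial of $f$ around $\widehat T_i$, evaluated at the true $T_i$.

**Step 2.** Let $\widehat t_-$ and $\widehat t_+$ be the smallest and largest $\widehat T_i$. Let $h$ be the largest number not exceeding $h_0$ for which $(\widehat t_+-\widehat t_-)/h$ is an integer. Cut $\mathcal J=[\widehat t_--h/2,\ \widehat t_++h/2]$ into cells of length $h$, and extend the knots uniformly to $\mathbb R$. Let $b=(b_1,\dots,b_J)^T$ collect the B-splines of degree $m+1$ that do not vanish identically on $\mathcal J$.

Let $\mathcal L$ be the set of functions $\psi:\mathbb R\to[-1,1]$ with Lipschitz constant $1/h$, and let $\mathcal V=\{v\in\mathbb R^p: v^TX_i\in\mathcal J\text{ for all }i\}$. Choose initial weights
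$$
w^0\in\arg\min_{w\in[1,1/\eta]^N}\ \sup_{v\in\mathcal V,\ \psi\in\mathcal L}\Big|\frac1N\sum_i(A_iw_i-1)\,\psi(v^TX_i)\Big|. \tag{4}
$$
Then set $\widehat w_i=w_i^0+b(\widehat T_i)^T\widehat\lambda$, where $\widehat\lambda$ solves the linear system
$$
\frac1N\sum_i(A_i\widehat w_i-1)\,U_i(b_l)=0,\qquad l=1,\dots,J. \tag{5}
$$
If any of these operations is undefined, or some $\widehat w_i$ falls outside $[1/2,2/\eta]$, set all weights to 1.

**Step 3.** Estimate $F_d$ by
$$
\widehat F_d(y)=\frac1N\sum_iA_i\widehat w_i\,1(Y_i\le y). \tag{6}
$$

**Remark 1.** For any spline link $\beta(y)^Tb(t)$, the quantity $\beta(y)^TU_i(b)$ is a bias-corrected fitted conditional distribution function. Equation (5) balances all of these exactly, at every $y$. Hence neither an estimate of the link nor a grid of outcome values is needed. Since $\sum_lU_i(b_l)=1$, equation (5) also gives $N^{-1}\sum_iA_i\widehat w_i=1$, so that $\widehat F_d$ is a proper distribution function.

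### 2.2 Implementation of the Weights

Problem (4) is convex in $w$, but evaluating its objective requires a search over $v$. We do not know a polynomial-time algorithm for this search. We call the resulting weights the *full version*.

The *LP version* replaces $\mathcal V$ by $\{\widehat\theta_0\}$. The inner supremum then involves only the values $\psi(\widehat T_i)$, subject to linear constraints. By duality, (4) becomes a linear program, and the whole procedure takes polynomial time.

### 2.3 Asymptotic Properties

The remaining conditions are as follows.

**Assumption 3** (Covariates). *$\Sigma=\mathbb E[XX^T]$ is nonsingular, and $X^T\Sigma^{-1}X\le Kp$ almost surely.*

**Assumption 4** (Index and link). *For $d=0,1$:*

*(i) $|Y(d)|\le K$.*

*(ii) $\theta_d^TX$ is supported on an unknown interval, on which its density lies in $[1/K,K]$.*

*(iii) For each $y$, the function $G_d(y,\cdot):\mathbb R\to\mathbb R$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $K$. The last of these is Hölder with exponent $s-\lceil s\rceil+1$ and constant $K$.*

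Assumption 3 allows splines and group dummies with comparable cell probabilities. It imposes no independence or smoothness on $X$. Assumption 4(ii) is customary for index models, but it is a real restriction: it excludes an index whose density vanishes at the ends of its support. No smoothness in $y$ and no sparsity is assumed. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–4.

**Theorem 1.** *Let $p\le n^{1-\delta}$. Uniformly over $\mathcal P$, with probability tending to one, the weights lie in $[1/2,2/\eta]$ and satisfy (5). For the full version and $d=0,1$, uniformly over $\mathcal P$,*
$$
\sup_y|\widehat F_d(y)-F_d(y)|=O_p\Big(n^{-1/2}+n^\varepsilon(p/n)^{(s+1)/2}\Big).
$$
*For the LP version, the same holds with $s/2$ in place of $(s+1)/2$.*

The next theorem applies to all estimators, whether or not they use weights.

**Theorem 2.** *There is $K_0(s)$ with the following property. For $K\ge K_0(s)$ and $\delta,\varepsilon\in(0,1)$, there is $c>0$ such that, for every sequence $p\le n^{1-\delta}$,*
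$$
\liminf_{n\to\infty}\ \inf_{\widetilde F}\ \sup_{P\in\mathcal P}\ P\Big(\sup_y|\widetilde F(y)-F_1(y)|\ge c\big[n^{-1/2}+n^{-\varepsilon}(p/n)^{(s+1)/2}\big]\Big)\ge\frac14 .
$$
*This remains true if the law of $X$ is known and $\pi(X)$ is known to be a function of $\theta_1^TX$.*

Since $\varepsilon$ is arbitrary, the two theorems give (1) and the threshold $p=n^{s/(s+1)}$.

**Remark 2.** Throughout the range $p\le n^{1-\delta}$, least squares estimates $\mathbb E[Y(d)]$ at the $\sqrt n$ rate. If $\pi$ were known, inverse propensity weighting would do the same for $F_d$. The threshold arises only when the target is the distribution and the propensity score is unknown.

### 2.4 Bootstrap Inference

The weights need not converge, so we base inference on independent repetitions, in the spirit of Ibragimov and Müller (2010). Split the sample into $R=\lceil(\log n)^8\rceil$ equal blocks, and run the procedure within each block. Let $\Psi$ denote $F_0$, $F_1$ or $F_1-F_0$. Let $\widehat\Psi_1,\dots,\widehat\Psi_R$ be its block estimates, with average $\overline\Psi$. With independent standard normal multipliers $\xi_a$, define
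$$
\Psi^*(y)=\frac1R\sum_{a=1}^R\xi_a\{\widehat\Psi_a(y)-\overline\Psi(y)\}.
$$

**Theorem 3.** *Let $p\le n^\gamma$, where $\gamma<s/(s+1)$ for the full version and $\gamma<1-1/s$ for the LP version. Take $\delta$ and $\varepsilon$ small enough, depending on $\gamma$ and $s$. Let $\mathcal Y_n$ be a nonrandom set of at most $n$ points. Consider any sequence of laws in $\mathcal P$ with $\mathbb E[F_d(y\mid X)\{1-F_d(y\mid X)\}]\ge1/K$ for $y\in\mathcal Y_n$ and $d=0,1$. Then*
$$
\sup_t\Big|\mathbb P\Big(\max_{\mathcal Y_n}|\overline\Psi-\Psi|\le t\Big)-\mathbb P\Big(\max_{\mathcal Y_n}|\Psi^*|\le t\ \Big|\ \text{data}\Big)\Big|\to0
$$
*in probability. The same holds for the maxima without absolute values. In particular, the band $\overline\Psi\pm\widehat c$, where $\widehat c$ is the conditional $(1-\alpha)$-quantile of $\max_{\mathcal Y_n}|\Psi^*|$, has simultaneous coverage on $\mathcal Y_n$ tending to $1-\alpha$.*

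## 3 Applications

### 3.1 Quantile Treatment Effects

Let $Q_d$ be the quantile function of $F_d$, and let $\Delta(\tau)=Q_1(\tau)-Q_0(\tau)$. Define $\widehat\Delta$ in the same way from (6). Fix $0<\tau_1<\tau_2<1$. Let $\mathcal P_Q$ consist of the laws in $\mathcal P$ for which each $F_d$ has a density of at least $1/K$ on $[Q_d(\tau_1)-1/K,\ Q_d(\tau_2)+1/K]$.

**Proposition 1.** *The rates in Theorem 1 hold for $\sup_{\tau\in[\tau_1,\tau_2]}|\widehat\Delta(\tau)-\Delta(\tau)|$, uniformly over $\mathcal P_Q$. If $K$ is large enough, depending on $s,\tau_1,\tau_2$, the lower bound in Theorem 2 holds for this loss over $\mathcal P_Q$.*

### 3.2 Testing Stochastic Dominance

Consider $H_0:F_1(y)\le F_0(y)$ for all $y$, and take $\Psi=F_1-F_0$. Reject $H_0$ when $\max_{\mathcal Y_n}\overline\Psi$ exceeds the conditional $(1-\alpha)$-quantile of $\max_{\mathcal Y_n}\Psi^*$.

**Proposition 2.** *(i) Under the conditions of Theorem 3, this test has asymptotic size at most $\alpha$. Its power tends to one whenever $\max_{\mathcal Y_n}\Psi\ge n^{-1/2}\log n$.*

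*(ii) Let $\sqrt n\le p\le n^{1-\delta}$ and $K\ge K_0(s)$. For each $\varepsilon>0$ there is $c>0$ with the following property. Every test of asymptotic size $\alpha$ over $\mathcal P$ has worst-case power at most $\alpha+o(1)$ against the laws in $\mathcal P$ with $\sup_y\Psi(y)\ge cn^{-\varepsilon}(p/n)^{(s+1)/2}$.*

## 4 Conclusion

Under Assumptions 1–4, counterfactual distributions can be estimated at the parametric rate with almost $n^{s/(s+1)}$ covariates and no propensity model. No method can raise this exponent. Positive weights that balance bias-corrected conditional distribution functions attain it.

Several questions remain. Our bounds differ by an arbitrarily small power of $n$, so the boundary case is not settled. We do not know whether the exponent $(s+1)/2$ is attainable in polynomial time. We make no claim of semiparametric efficiency. The numbers of folds and blocks were chosen for the proofs, and finite-sample performance has not been studied. Finally, the linear mean supplies unbiased first steps, and an index model with a nonlinear mean would need a further argument.

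# Appendix

Throughout, $n$ is large, and the positive constants $c,C$ depend only on $s,K,\eta,\delta,\varepsilon$ unless stated otherwise.

## A Proof of Theorem 1

Fix $d$ and drop it from the notation. The procedure is invariant under invertible linear maps of $X$, so we take $\Sigma=I$. Write
$$
\bar r=r\log n,\qquad e_i=T_i-\widehat T_i,\qquad z_{ij}=X_i^T(\widehat\theta_j-\theta),\qquad \|a\|_N^2=\frac1N\sum_ia_i^2 .
$$
Vector norms are denoted by $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$. Let $\mathcal G$ be generated by $(X,D)$ in all folds and by the outcomes in fold 0. The splines and $w^0$ are $\mathcal G$-measurable.

**Lemma 1.** *If $Y_i$ are independent with distribution functions $H_i$, and $a$ is nonrandom, then*
$$
\Big\|\sup_y\Big|\sum_ia_i\{1(Y_i\le y)-H_i(y)\}\Big|\Big\|_{L^4}\le C|a|_2 .
$$

**Proof of Lemma 1:** Symmetrize with random signs and condition on the $Y_i$. The sets $\{i:Y_i\le y\}$ are nested, so the supremum is a maximum of partial sums of independent symmetric variables. Apply the inequalities of Doob and Khinchine. □

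**Lemma 2.** *There is an event $\mathcal E\in\mathcal G$, of probability at least $1-C/n$, on which the following hold.*

*(i) $N^{-1}\sum_iX_iX_i^T\preceq2I$ and $\max_i|e_i|\le\bar r$.*

*(ii) Given $\mathcal G$, the vectors $\widehat\theta_j-\theta$, $1\le j\le m$, are independent and centered. Each $v^T(\widehat\theta_j-\theta)$ is sub-Gaussian with variance proxy $C|v|_2^2/n$, and $\mathbb P(\max_{i,j}|z_{ij}|>\bar r\mid\mathcal G)\le C/n$.*

*(iii) For every interval $S$, the main-fold frequencies of $\{T\in S\}$ and $\{A=1,T\in S\}$ are within $n^{-1/3}$ of their probabilities.*

*(iv) In both versions, the minimum in (4) is at most $C(\bar r+n^{-1/4})$.*

**Proof of Lemma 2:** Let $S_j$ be the sum of $AXX^T$ over fold $j$. Then $\mathbb ES_j\succeq\eta NI$, and each summand has norm at most $Kp$. By the matrix Chernoff inequalities (Tropp, 2012, Theorem 1.1), outside an event of probability $Cp\exp(-cn/p)$, we have $S_j\succeq\eta NI/2$ for all $j$ and the first bound in (i).

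Next, $\widehat\theta_j-\theta=S_j^{-1}\sum AX(Y-T)$, with the sum over fold $j$. Given all $(X,D)$, the errors $A(Y-T)$ are independent, centered and bounded. Their coefficients in $v^T(\widehat\theta_j-\theta)$ have sum of squares $v^TS_j^{-1}v\le C|v|_2^2/n$. Hoeffding's inequality and $|X_i|_2^2\le Kp$ give (ii) and the rest of (i). Part (iii) follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

By (i), (iii) and Assumption 4(ii), $\widehat t_\pm$ are within $\bar r+Kn^{-1/3}=o(h_0)$ of the endpoints of the support of $T$. Hence $h_0/2\le h\le h_0$, and $\mathcal J\subset[-C,C]$.

For (iv), condition on fold 0 and the main-fold covariates, and try the feasible weights $w_i=1/\mathbb P(A_i=1\mid X_i)$. The variables $A_iw_i-1$ are independent, centered and bounded.

The vectors $(v^TX_i)_{i\le N}$, $v\in\mathcal V$, lie in a bounded part of a $p$-dimensional subspace of $(\mathbb R^N,|\cdot|_\infty)$. They therefore have a net of mesh $hn^{-1/4}$ and log-cardinality at most $Cp\log n$. On $\mathcal J$, the class $\mathcal L$ has a uniform net of mesh $n^{-1/4}$ and log-cardinality at most $Cn^{1/4}/h\le C\sqrt n$. By Hoeffding's inequality and a union bound, the objective at these weights is at most
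$$
Cn^{-1/4}+C\sqrt{(p\log n+\sqrt n)/n}\le C(\bar r+n^{-1/4})
$$
with probability at least $1-1/n$. □

On $\mathcal E$ we thus have
$$
\bar r/h\le2n^{-\kappa}\log n,\qquad \tfrac12n^{\kappa-1/4}\le h\le n^{-3\kappa},\qquad J\le C/h. \tag{A.1}
$$
We also use three further consequences of Lemma 2.

- All $T_i$ lie in $\mathcal J$, so $\theta\in\mathcal V$ in the full version.
- Every cell meets the support of $T$ in an interval of length at least $h/4$.
- At most $CNh$ of the $T_i$ lie within distance $h$ of the support of any one $b_l$.

Recall that $b_l\ge0$, $\sum_lb_l=1$ on $\mathcal J$, and $|b_l^{(k)}|\le Ch^{-k}$ for $k\le m+1$. At most $m+2$ of the splines are nonzero at any point.

**Lemma 3.** *Let*
$$
M^*=\frac1N\sum_iA_i\,b(T_i)\,b(\widehat T_i)^T,\qquad M=\frac1N\sum_iA_i\,U_i(b)\,b(\widehat T_i)^T .
$$
*On $\mathcal E$, the matrix $M^*$ is invertible, and its inverse has $\ell^1$, $\ell^2$ and $\ell^\infty$ operator norms at most $C/h$. The same holds for $M$ if, in addition, $\max_{i,j}|z_{ij}|\le\bar r$.*

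**Proof of Lemma 3:** Hold the knots fixed, and let $\Gamma=\mathbb E[Ab(T)b(T)^T]$ for a new observation. On each cell, the nonzero B-splines form a basis of the polynomials of degree at most $m+1$. On an interval covering at least a quarter of that cell, the measure $\mathbb P(A=1,T\in dt)$ has density at least $\eta/K$. Equivalence of norms on polynomials gives $chI\preceq\Gamma\preceq ChI$.

For a positive definite matrix with bounded bandwidth and bounded condition number, the entries of the inverse decay geometrically away from the diagonal (Demko et al., 1984). Applied to $\Gamma/h$, this shows that the absolute row and column sums of $\Gamma^{-1}$ are at most $C/h$.

Each product $b_lb_{l'}$ has total variation at most $C$. By Lemma 2(iii), the entries of $N^{-1}\sum_iA_ib(T_i)b(T_i)^T$ are within $Cn^{-1/3}$ of those of $\Gamma$. Both $b_l(\widehat T_i)$ and $U_i(b_l)$ differ from $b_l(T_i)$ by at most $C\bar r/h$. They vanish unless $T_i$ is within $h$ of the support of $b_l$.

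Hence $M^*-\Gamma$ and $M-\Gamma$ have bounded bandwidth, and their entries are at most $C(\bar r+n^{-1/3})=o(h)$. A Neumann series gives the $\ell^1$ and $\ell^\infty$ bounds, which imply the $\ell^2$ bound. □

We now isolate the first-step noise. Since $X_i^T(\widehat\theta_j-\widehat\theta_0)=e_i+z_{ij}$, we can write
$$
U_i(f)=f(T_i)+\sum_{k=1}^m\frac{f^{(k)}(\widehat T_i)}{k!}V_{ik}+\rho_i(f),\qquad V_{ik}=\prod_{j=1}^k(e_i+z_{ij})-e_i^k, \tag{A.2}
$$
where $\rho_i(f)$ is a Taylor remainder. If $|f^{(m+1)}|\le Ch^{-m-1}$, then on $\mathcal E$,
$$
|\rho_i(f)|\le C(\bar r/h)^{m+1}\le Cn^{-2}. \tag{A.3}
$$
For $u\in\mathbb R^N$, define
$$
\mathcal N(u,f)=\frac1N\sum_iu_i\sum_{k=1}^m\frac{f^{(k)}(\widehat T_i)}{k!}V_{ik}.
$$
Let $\mathcal S$ be the set of splines that satisfy $|f'|\le1$ and $|f^{(k)}|\le h^{2-k}$, $2\le k\le m+1$, on $\mathcal J$.

**Lemma 4.** *Work conditionally on $\mathcal G$, on the event $\mathcal E$. For $\mathcal G$-measurable $u$ and $f$, the variable $\mathcal N(u,f)$ is centered. Moreover,*
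$$
\Big\|\sup_{f\in\mathcal S}|\mathcal N(u,f)|\Big\|_{L^4}\le\frac{C\|u\|_N}{\sqrt n},\qquad \sum_l\mathbb E\,\mathcal N(u,b_l)^2\le\frac{C\|u\|_N^2}{nh^2}.
$$

**Proof of Lemma 4:** Telescoping gives
$$
V_{ik}=\sum_{j=1}^kz_{ij}W_{ijk},\qquad W_{ijk}=e_i^{k-j}\prod_{j'<j}(e_i+z_{ij'}).
$$
The factors $W_{ijk}$ are independent of $\widehat\theta_j$, so $V_{ik}$ is centered. By independence across folds, $\|W_{ijk}\|_{L^4}\le C\bar r^{\,k-1}$.

For $\mathcal G$-measurable $a$, we have $N^{-1}\sum_ia_iW_{ijk}z_{ij}=v^T(\widehat\theta_j-\theta)$ with $v=N^{-1}\sum_ia_iW_{ijk}X_i$. Lemma 2(i) gives $|v|_2^2\le2N^{-1}\sum_ia_i^2W_{ijk}^2$, a bound that does not involve $p$. Conditioning on $v$, and then using Minkowski's inequality, yields
$$
\Big\|\frac1N\sum_ia_iV_{ik}\Big\|_{L^4}\le\frac{C\bar r^{\,k-1}\|a\|_N}{\sqrt n}. \tag{A.4}
$$

Let $t_0$ be the left endpoint of $\mathcal J$. For $f\in\mathcal S$,
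$$
f^{(k)}(\widehat T_i)=f^{(k)}(t_0)+\int_{\mathcal J}f^{(k+1)}(t)\,1(\widehat T_i>t)\,dt,
$$
and both derivatives on the right are at most $h^{1-k}$ in absolute value. Apply (A.4) with $a_i=u_i$ and with $a_i=u_i1(\widehat T_i>t)$, and integrate over $t$. The supremum over $\mathcal S$ of the $k$th term of $\mathcal N$ then has $L^4$ norm at most $C(\bar r/h)^{k-1}\|u\|_N/\sqrt n$. This proves the first bound.

For the second, apply (A.4) with $a_i=u_ib_l^{(k)}(\widehat T_i)$, and use $\sum_lb_l^{(k)}(t)^2\le Ch^{-2k}$. □

**Lemma 5.** *Let $\nu=s+1$ for the full version and $\nu=s$ for the LP version. There is a centered process $L$ with $\mathbb E\sup_yL(y)^4\le C/n^2$ such that, with probability at least $1-Cn^{-\kappa}$, the weights satisfy (5) and*
$$
\sup_y|\widehat F(y)-F(y)-L(y)|\le C\big(n^{-1/2-\kappa}+n^\varepsilon r^\nu\big).
$$

**Proof of Lemma 5:** Work on $\mathcal E$.

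*The initial imbalance.* Put $u_i^0=A_iw_i^0-1$ and
$$
\mathcal I=\sup_{\psi\in\mathcal L}\Big|\frac1N\sum_iu_i^0\,\psi(T_i)\Big|.
$$
In the full version $\theta\in\mathcal V$. In the LP version we can replace $T_i$ by $\widehat T_i$ at a cost of $C\bar r/h$. Lemma 2(iv) therefore gives
$$
\mathcal I\le C(n^{-1/4}+\bar r)\quad\text{(full)},\qquad \mathcal I\le C(n^{-1/4}+\bar r/h)\quad\text{(LP)}. \tag{A.5}
$$

Let $\mu=N^{-1}\sum_iu_i^0b(T_i)$. For any choice of signs, $\frac12\sum_l\pm b_l\in\mathcal L$, so $|\mu|_1\le2\mathcal I$. Replacing $T_i$ by $\widehat T_i$ changes each coordinate of $\mu$ by at most $Ch\cdot\bar r/h$. Since $\widehat\theta_0\in\mathcal V$, we also have $|\mu|_\infty\le C(\bar r+n^{-1/4})$ in both versions.

*An oracle correction.* Define $\lambda^*=-(M^*)^{-1}\mu$ and $u_i^*=u_i^0+A_ib(\widehat T_i)^T\lambda^*$. By Lemma 3,
$$
|\lambda^*|_1\le C\mathcal I/h,\qquad|\lambda^*|_\infty\le Cn^{-\kappa}\log n,\qquad\frac1N\sum_iu_i^*b(T_i)=0. \tag{A.6}
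$$
The vector $u^*$ is bounded and $\mathcal G$-measurable, so Lemma 4 applies to it.

Let $a^l$ be the vector with entries $A_ib_l(\widehat T_i)$, and put
$$
\Omega^2=\sum_l\sup_{f\in\mathcal S}\mathcal N(a^l,f)^2 .
$$
Note that $\sum_l\|a^l\|_N^2\le1$. By Lemmas 2 and 4 and Markov's inequality, with probability at least $1-Cn^{-\kappa}$,
$$
\max_{i,j}|z_{ij}|\le\bar r,\qquad|\mathcal N(u^*,b)|_2\le h^{-1}n^{(\kappa-1)/2},\qquad\Omega\le n^{(\kappa-1)/2}.
$$
Assume these bounds from now on.

*The actual correction.* By (A.2) and (A.6), equation (5) reads
$$
M(\widehat\lambda-\lambda^*)=-\mathcal N(u^*,b)-\frac1N\sum_iu_i^*\rho_i(b).
$$
Lemma 3, (A.1) and (A.3) give
$$
|\widehat\lambda-\lambda^*|_2\le Ch^{-2}n^{(\kappa-1)/2}\le Cn^{-3\kappa/2}. \tag{A.7}
$$
Thus $\max_i|\widehat w_i-w_i^0|\le|\widehat\lambda|_\infty\to0$. The weights lie in $[1/2,2/\eta]$ and satisfy (5).

*The final imbalance.* Fix $y$ and put $\varphi=G(y,\cdot)$. Let $\varphi_h$ be its spline quasi-interpolant (de Boor and Fix, 1973). This operator is local and bounded, and it reproduces polynomials of degree at most $m+1$. Subtracting local Taylor polynomials of $\varphi$, of degrees $\lceil s\rceil-1$ and 1, shows that
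$$
|\varphi-\varphi_h|\le Ch^s,\qquad|(\varphi-\varphi_h)'|\le Ch^{s-1},\qquad\varphi_h\in C\mathcal S,
$$
uniformly in $y$. In particular, $\varphi-\varphi_h\in Ch^s\mathcal L$.

Put $u_i=A_i\widehat w_i-1$. By (5), $\sum_iu_iU_i(\varphi_h)=0$. Hence (A.2) and (A.3) give
$$
B_1(y)=\frac1N\sum_iu_i(\varphi-\varphi_h)(T_i)-\mathcal N(u,\varphi_h)+O(n^{-2}).
$$
In the first term, write $u_i=u_i^0+A_ib(\widehat T_i)^T\widehat\lambda$. By (A.6) and (A.7), this term is at most
$$
Ch^s\big(\mathcal I+h|\widehat\lambda|_1\big)\le Ch^s\big(\mathcal I+h^{1/2}|\widehat\lambda-\lambda^*|_2\big)\le Ch^s\mathcal I+Ch^{s-3/2}n^{(\kappa-1)/2}.
$$
The last summand is at most $Cn^{-1/2-\kappa}$, because $s\ge2$ and $h\le n^{-3\kappa}$. For the second term, the Cauchy–Schwarz inequality gives
$$
|\mathcal N(u,\varphi_h)-\mathcal N(u^*,\varphi_h)|\le C|\widehat\lambda-\lambda^*|_2\,\Omega\le Cn^{-1/2-\kappa}.
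$$

*The leading term.* Define
$$
L(y)=B_2(y)+B_3(y)-1_{\mathcal E}\,\mathcal N(u^*,\varphi_h). \tag{A.8}
$$
Each term is centered, and its supremum over $y$ has $L^4$ norm at most $C/\sqrt n$. For $B_3$, use Lemma 1 conditionally: the weights are always bounded and never use the main-fold outcomes. For $B_2$, use Lemma 1 and Jensen's inequality, since $F(y\mid X_i)=\mathbb E[1(Y_i(d)\le y)\mid X_i]$. For the last term, use Lemma 4.

*The size of $h^s\mathcal I$.* By the choice of $\kappa$,
$$
h^s(n^{-1/4}+\bar r)\le Cn^{\kappa s}(\log n)\max(r,n^{-1/4})^{s+1}\le C\big(n^\varepsilon r^{s+1}+n^{-1/2-\kappa}\big).
$$
With (A.5), this settles the full version. The LP version has the additional term $h^{s-1}\bar r$. If $r\ge n^{-1/4}$, this term is at most $Cn^\varepsilon r^s$. Otherwise, Young's inequality gives
$$
h^{s-1}\bar r\le\big(n^{-1/4-\kappa}\big)^{s-1}\big(n^{2\kappa(s-1)}\bar r\big)\le n^{-1/2-\kappa}+Cn^{2\kappa s^2}r^s,
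$$
and $2\kappa s^2\le\varepsilon$. □

**Proof of Theorem 1:** Combine Lemma 5 with Markov's inequality for $\sup_y|L(y)|$. □

## B Proofs of Theorems 2 and 3

Let $\zeta(y)=1$ for $|y|\le2$ and $\zeta(y)=-1$ otherwise. For $t\in[0,1]$ and a function $\psi$ with $|\psi|\le1/8$, define
$$
f_\psi(y\mid t)=\frac18\Big\{1+\frac{3ty}{16}+\psi(t)\zeta(y)\Big\},\qquad|y|\le4 .
$$
This is a density with mean $t$ and values in $[1/64,1/4]$. If $\psi$ has bounded Hölder norm of order $s$, its distribution function extends in $t$ to a link satisfying Assumption 4(iii).

In every model below, $Y(0),Y(1),D$ are independent given $X$. The first coordinate $Z_0$ of $X$ lies in $[0,1]$. The conditional density of $Y(0)$ is $f_0(\cdot\mid Z_0)$. That of $Y(1)$ is $f_\psi(\cdot\mid T)$, for an index $T$ with $\mathbb ET=\mathbb EZ_0$. Therefore
$$
F_1(y)-F_0(y)=\frac{\mathbb E\psi(T)}8\int_{-4}^y\zeta(t)\,dt. \tag{B.1}
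$$
The integral is nonzero for every $y\in(-4,4)\setminus\{0\}$, and it equals $-2$ at $y=-2$.

**Lemma 6.** *Let $\sqrt n\le p\le n^{1-\delta}$ and $K\ge K_0(s)$. There are two priors on models of this form in $\mathcal P$ with the following properties.*

*(i) All the models have the same law of $X$, and in each of them $\pi$ is a function of $T$.*

*(ii) Under the first prior, $\psi=0$. Under the second, $\mathbb E\psi(T)\le-cn^{-\varepsilon}r^{s+1}$.*

*(iii) The total variation distance between the two mixture laws of the sample tends to zero.*

**Proof of Lemma 6:** Put
$$
\omega=n^{\varepsilon/s}/r,\qquad k=\lceil4s/\varepsilon\rceil,\qquad H=\lfloor(p-1)/k\rfloor .
$$

*Covariates.* A unit belongs to group 0 with probability $1/2$, and to each of the groups $1,\dots,H$ with probability $1/(2H)$. In group 0, $Z_0$ is uniform on $[0,0.4]\cup[0.6,1]$. In the other groups, $Z_0$ has a fixed $C^\infty$ density that is positive exactly on $(0.2,0.8)$.

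Independently, let $Z\in[-1,1]^k$ have i.i.d. coordinates with a fixed symmetric $C^\infty$ density on $\mathbb R$ and variance $\sigma^2$. The vector $X$ consists of $Z_0$, the $H$ blocks $1(\text{group}=g)Z$, and enough independent random signs to reach dimension $p$. Then $\Sigma$ is diagonal, and
$$
X^T\Sigma^{-1}X\le(\mathbb EZ_0^2)^{-1}+2Hk/\sigma^2+p .
$$
So Assumption 3 holds with an absolute constant.

*Index.* Under both priors, draw $\alpha_1,\dots,\alpha_H$ independently and uniformly from the ball of radius $r$ in $\mathbb R^k$. Let $T=Z_0$ in group 0 and $T=Z_0+\alpha_g^TZ$ in group $g$. This is linear in $X$, and $\mathbb ET=\mathbb EZ_0$. Since $r\sqrt k\to0$, both $T$ and $Z_0$ have support $[0,1]$, with densities between two absolute positive constants.

*Link and propensity score.* Under the first prior, take $\psi=0$ and $\pi=1/2$. For the second, fix a nonzero $C^\infty$ function $\chi$ with $0\le\chi\le1$ and support in $[0.4,0.6]$, and take
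$$
\pi(X)=\tfrac12\{1+r\chi(T)\cos\omega T\},\qquad\psi(t)=\omega^{-s}\Big\{\chi(t)\cos\omega t-\frac r2\chi(t)^2\Big\}.
$$
The Hölder norm of $\psi$ of order $s$ is bounded by a constant that depends only on $s$. Hence all these laws lie in $\mathcal P$ when $K\ge K_0(s)$. Group 0 has the same law under both priors.

Integrating by parts twice in $Z_0$ gives $|\mathbb E\chi(T)\cos\omega T|\le C\omega^{-2}=o(r)$. Also, $\mathbb E\chi(T)^2\ge c$. Thus $\mathbb E\psi(T)\le-cr\omega^{-s}=-cn^{-\varepsilon}r^{s+1}$, which is (ii).

*One observation.* Fix a group $g\ge1$ and write $\alpha=\alpha_g$. We take densities of $(Z_0,Z,D,Y)$ relative to the law under which $(Z_0,Z)$ is as above and, independently, $D$ is a fair coin and $Y$ is uniform on $[-4,4]$. Under the first prior, the density given $\alpha$ is
$$
q_\alpha=1+\tfrac3{16}Y(Z_0+D\alpha^TZ)\ge\tfrac14 .
$$
Under the second it is $q_\alpha+R_\alpha$. Writing $\chi=\chi(T)$ and using $2\cos^2x=1+\cos2x$, we find
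$$
R_\alpha=(2D-1)\,r\chi\, q_\alpha\cos\omega T+D\zeta(Y)\,\omega^{-s}\Big\{\chi\Big(1-\frac{r^2\chi^2}2\Big)\cos\omega T+\frac r2\chi^2\cos2\omega T\Big\}. \tag{B.2}
$$
Every term in (B.2) oscillates. The nonoscillating part of $\psi$, which moves $F_1$, has been cancelled by selection into treatment.

Let $u_\alpha=q_\alpha/q_0-1$ and $v_\alpha=R_\alpha/q_0$. Both are centered under $q_0$ and bounded by $Cr$. For two values $\alpha,\alpha'$, define the following inner products in $L^2(q_0)$:
$$
a_0=\langle u_\alpha,u_{\alpha'}\rangle,\quad a_1=\langle v_\alpha,u_{\alpha'}\rangle,\quad a_2=\langle u_\alpha,v_{\alpha'}\rangle,\quad a_3=\langle v_\alpha,v_{\alpha'}\rangle .
$$
Then $\sum_j|a_j|\le x$, where $x=Cr^2$.

Fix $(D,Y)$, and put $T'=Z_0+\alpha'^TZ$. By (B.2), the integrals over $(Z_0,Z)$ in $a_2$ and $a_3$ are finite sums of oscillatory integrals. Their amplitudes are smooth and compactly supported, with uniformly bounded derivatives of each order. Their phases are linear, of the form $j\omega T'$ or $\omega(jT\pm j'T')$ with $j,j'\in\{1,2\}$.

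Each phase has $Z_0$-derivative at least $\omega$ in absolute value, except for $j\omega(T-T')=j\omega(\alpha-\alpha')^TZ$. Since $|\alpha-\alpha'|_2\le1$, every phase has gradient of length at least $\omega|\alpha-\alpha'|_2$. Integrating by parts $k+1$ times gives
$$
|a_2|+|a_3|\le C(1+\omega|\alpha-\alpha'|_2)^{-k-1}.
$$
For independent $\alpha,\alpha'$ drawn from the prior, it follows that
$$
\mathbb E(|a_2|+|a_3|)\le Cr^{-k}\int_{\mathbb R^k}(1+\omega|z|_2)^{-k-1}dz\le C(\omega r)^{-k}\le Cn^{-4}. \tag{B.3}
$$

*One group.* Suppose the group has $\ell$ observations, and let $\mathrm{TV}_\ell$ be the distance between its two mixture laws. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
4\,\mathrm{TV}_\ell^2&\le\big\|\mathbb E_\alpha[(1+u_\alpha+v_\alpha)^{\otimes\ell}-(1+u_\alpha)^{\otimes\ell}]\big\|^2_{L^2(q_0^{\otimes\ell})}\\
&=\mathbb E\big[(1+a_0+a_1+a_2+a_3)^\ell-(1+a_0+a_1)^\ell-(1+a_0+a_2)^\ell+(1+a_0)^\ell\big]\\
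&\le\ell(1+x)^{\ell-1}\,\mathbb E(2|a_2|+|a_3|).
\end{aligned}
$$
The group size $\ell$ is binomial with mean $\bar\ell=n/(2H)\le k/r^2$. Hence
$$
\mathbb E[\ell(1+x)^{\ell-1}]\le\bar\ell\,e^{\bar\ell x}\le Cn .
$$
With (B.3), this gives $\mathbb E\,\mathrm{TV}_\ell\le Cn^{-3/2}$.

*The whole sample.* The group labels and the added signs have the same law under both priors. Given the labels, the groups are independent under each mixture. The total variation distance is therefore at most $CHn^{-3/2}\le Cn^{-1/2}$. □

**Proof of Theorem 2:** We use the usual two-hypothesis bound. Suppose that the target values under two priors are always at least $2t$ apart, and that the mixture laws are at total variation distance $v$. Then every estimator errs by at least $t$ with probability at least $(1-v)/2$ under one of the two priors.

First suppose $n^{-\varepsilon}r^{s+1}\ge n^{-1/2}$. This forces $p\ge\sqrt n$. Apply Lemma 6 and (B.1) at $y=-2$, noting that $F_0$ is the same in all the models.

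Otherwise, let $X$ consist of a uniform $Z_0$ on $[0,1]$ and $p-1$ independent signs. Take $T=Z_0$ and $\pi=1/2$, and compare $\psi=0$ with the constant $\psi=-c_0n^{-1/2}$. The Kullback–Leibler divergence between the two samples is at most $Cc_0^2$. For small $c_0$ their distance is at most $1/2$, while (B.1) separates the targets by $c_0n^{-1/2}/4$. □

**Proof of Theorem 3:** Let $n'=\lfloor n/R\rfloor$. For small $\delta$ and $\varepsilon$, we have $p\le(n')^{1-\delta}$ and $(n')^\varepsilon(p/n')^{\nu/2}\le(n')^{-1/2-c}$, where $c>0$ now also depends on $\gamma$. Apply Lemma 5 in each block. Since $R(n')^{-\kappa}\to0$, with probability tending to one,
$$
\max_{a\le R}\ \sup_y\big|\sqrt{n'}\{\widehat\Psi_a(y)-\Psi(y)\}-\Lambda_a(y)\big|\le n^{-c}, \tag{B.4}
$$
after decreasing $c$ if necessary. Here $\Lambda_a$ is $\sqrt{n'}$ times the process (A.8) for block $a$, or the difference of two such processes. The $\Lambda_a$ are i.i.d. and centered, and $\mathbb E\sup_y\Lambda_a(y)^4\le C$.

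Given the pilot folds and the main-fold values of $(X,D)$, the terms $B_3$ of the two arms are independent and centered, and all other terms in (A.8) are fixed. The weights are always at least $1/2$. Therefore, on $\mathcal Y_n$,
$$
\operatorname{Var}\Lambda_a(y)\ge\frac{\eta}{4}\min_d\mathbb E[F_d(y\mid X)\{1-F_d(y\mid X)\}]\ge\frac{\eta}{4K}.
$$

We now use Chernozhukov et al. (2017, Proposition 2.1 and Corollary 4.2, with fourth moments). Consider $R$ i.i.d. centered vectors of dimension at most $n$, whose coordinate variances are bounded below and whose maximum norm has bounded fourth moment. Suppose $\log^7(nR)/R\to0$. Then their normalized sum, and in probability its Gaussian multiplier version, are approximated uniformly over rectangles by the Gaussian law with the same covariance. These conditions hold for the vectors $(\Lambda_a(y))_{y\in\mathcal Y_n}$.

By (B.4), the statistics $\sqrt{n'R}(\overline\Psi-\Psi)$ and $\sqrt{n'R}\,\Psi^*$ differ from these two sums by $O_p(\sqrt R\,n^{-c})$, uniformly in $y$. Nazarov's inequality (Lemma A.1 of the same paper) shows that the Gaussian maximum falls in any interval of length $t$ with probability at most $Ct\sqrt{\log n}$. The differences are thus negligible. The approximation follows, and so does the coverage statement, because the Gaussian maximum has a continuous law. □

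## C Proofs of Propositions 1 and 2

**Proof of Proposition 1:** Let $e=\sup_y|\widehat F_d(y)-F_d(y)|$. The function $\widehat F_d$ is nondecreasing. When $e<K^{-2}$, the lower bound on the density gives $|\widehat Q_d(\tau)-Q_d(\tau)|\le Ke$ on $[\tau_1,\tau_2]$. The upper bounds follow from Theorem 1.

The models in Appendix B have marginal densities in $[1/64,1/4]$ on $[-4,4]$, so they belong to $\mathcal P_Q$ for large $K$. Choose $\tau\in[\tau_1,\tau_2]$ with $y_0=Q_0(\tau)\ne0$. If $\psi=0$, then $\Delta(\tau)=0$. Otherwise, by (B.1),
$$
|\Delta(\tau)|\ge4|F_1(y_0)-F_0(y_0)|\ge c\,|\mathbb E\psi(T)|,
$$
where $c$ depends on $\tau$. The proof of Theorem 2 now applies unchanged. □

**Proof of Proposition 2:** Under $H_0$, $\max_{\mathcal Y_n}\overline\Psi\le\max_{\mathcal Y_n}(\overline\Psi-\Psi)$, so Theorem 3 bounds the size. The Gaussian approximation in its proof shows that both the critical value and $\max_{\mathcal Y_n}|\overline\Psi-\Psi|$ are $O_p(\sqrt{\log n/n})$. This gives the power statement in (i).

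For (ii), use the priors of Lemma 6. By (B.1), $F_1=F_0$ under the first prior, while $\Psi(-2)\ge cn^{-\varepsilon}r^{s+1}$ under the second. The average rejection probabilities of any test under the two priors differ by $o(1)$. □
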